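# A SHORT PROOF OF THE CRITERION FOR JOINT CONVEXITY OF THE BREGMAN DISTANCE

Claude

*Autonomous unpublished manuscript*

Bauschke and Borwein proved that the Bregman distance of a function with positive definite Hessian is jointly convex exactly when the inverse of the Hessian is concave. They assumed two continuous derivatives on an open interval, and three on an open convex subset of $\mathbb R^N$.

We obtain this theorem from one chain of four equivalences, valid for twice differentiable functions in every finite dimension. The gap in the convexity inequality for a Bregman distance is itself a Bregman distance, so the second derivative test decides its sign. The rest is the fact that a matrix and its transpose have the same norm.

Keywords: Bregman distance, inverse Hessian, Jensen difference, joint convexity.

## 1. INTRODUCTION

Our standing hypotheses are that

$$\boxed{U\subseteq\mathbb R^N \text{ is nonempty, open and convex,}}$$

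and that

$$\boxed{f:U\to\mathbb R \text{ is twice (Fréchet) differentiable, with } H:=f'' \text{ positive definite on } U.}$$

Any differentiable function $g$ on an open convex set, whether or not $g$ is convex, has a *Bregman distance*

$$\boxed{D_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle.}$$

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Two properties concern us:

- $D_f$ is *jointly convex*, that is, convex as a function on $U\times U$;
- $H^{-1}$ is *concave*, that is, $\lambda H(x_1)^{-1}+\mu H(x_2)^{-1}\preceq H(\lambda x_1+\mu x_2)^{-1}$ whenever $x_1,x_2\in U$, $\lambda,\mu>0$ and $\lambda+\mu=1$.

For $N=1$, the second property says that $1/f''$ is concave. The main theorem of Bauschke and Borwein [1] is that the two properties are equivalent. They prove it for $N=1$ and $f\in C^3$ [1, Theorem 3.3], for $N=1$ and $f\in C^2$ [1, Theorem 5.3], and for all $N$ and $f\in C^3$ [1, Corollary 6.2].

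We know of two earlier methods of proof. The one in [1] examines the Hessian of $D_f$, which involves third derivatives of $f$. The other, the simplest we have found for $f\in C^2$, uses an integral representation of $D_f$ in one direction and a passage to the limit in the other. It is carried out for matrix arguments by Pitrik and Virosztek [10, Theorem 1]; see also Chafaï [5, Section 4] for $N=1$, and Cheng and Hsieh [6].

Our proof goes through the *Jensen difference* of $f$, which has its own literature. For $N=1$, its convexity was related to concavity of $1/f''$ by Burbea and Rao [3], by Latała and Oleszkiewicz [9], and by Boucheron, Bousquet, Lugosi and Massart [2, Appendix A.1]. Chafaï [5, Theorem 4.4] showed, for smooth $f$ on an interval, that these conditions are also equivalent to joint convexity of $D_f$. For trace functions, the same follows by combining [10] with Virosztek [12]. Identity (1) below rewrites the remainder in the tangent inequality for Jensen differences, an inequality found in Chafaï [4, Proposition 4]. We therefore claim neither the equivalences nor the individual ingredients as new.

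*Our contribution is the proof: identity (1) reduces the theorem, in both directions at once, to the ordinary second derivative test.*

Section 2 proves two textbook facts. Section 3 contains the proof of the theorem and a comparison with the earlier ones. Section 4 recovers the differential inequalities that accompany the theorem in [1]. No result of [1] is used.

## 2. PRELIMINARIES

Both facts are classical; compare [11, Section 42] and [8, Section 7.7]. We include the proofs so that the whole argument is on the page.

**Fact 2.1.** Let $g$ be twice differentiable on an open convex set $V\subseteq\mathbb R^M$. Then $D_g\ge0$ on $V\times V$ $\Leftrightarrow$ $g''\succeq0$ on $V$.

*Proof.* "$\Rightarrow$": The function $D_g(\cdot,y)$ attains its minimum at $y$, where its Hessian is $g''(y)$.

"$\Leftarrow$": By Taylor's theorem, $D_g(x,y)=\frac12\langle g''(\xi)(x-y),x-y\rangle$ for some $\xi$ on the segment from $y$ to $x$. $\square$

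**Fact 2.2.** Let $P$ and $C$ be symmetric positive definite matrices of orders $M$ and $N$, and let $L$ be an $N$-by-$M$ matrix. Then

$$L^TCL\preceq P\quad\Leftrightarrow\quad LP^{-1}L^T\preceq C^{-1}.$$

*Proof.* Put $K:=C^{1/2}LP^{-1/2}$. The left inequality says that $K^TK\preceq \mathrm{Id}$, that is, $\|K\|\le1$ in the operator norm. The right one says that $KK^T\preceq \mathrm{Id}$, that is, $\|K^T\|\le1$. The two norms are equal. $\square$

## 3. JOINT CONVEXITY

### THE MAIN RESULT

**Theorem 3.1.** Let $f$ be twice differentiable on $U$, with positive definite Hessian $H$. Then $D_f$ is jointly convex $\Leftrightarrow$ $H^{-1}$ is concave.

*Proof.* Fix $\lambda,\mu>0$ with $\lambda+\mu=1$. For $x=(x_1,x_2)\in U\times U$, define the mean and the Jensen difference by

$$Lx:=\lambda x_1+\mu x_2,\qquad J(x):=\lambda f(x_1)+\mu f(x_2)-f(Lx).$$

The map $g\mapsto D_g$ is linear, and the chain rule gives $D_{g\circ A}(x,y)=D_g(Ax,Ay)$ for linear $A$. Hence

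$$\boxed{D_J(x,y)=\lambda D_f(x_1,y_1)+\mu D_f(x_2,y_2)-D_f(Lx,Ly).}\tag{1}$$

The Hessian of $J$ is $J''(x)=P(x)-L^TH(Lx)L$, where

$$P(x):=\begin{pmatrix}\lambda H(x_1)&0\\0&\mu H(x_2)\end{pmatrix}\quad\text{and}\quad L=\begin{pmatrix}\lambda\,\mathrm{Id}&\mu\,\mathrm{Id}\end{pmatrix}.$$

With each line asserted for all $x,y\in U\times U$, we therefore have

$$\begin{aligned}
&D_f(Lx,Ly)\le\lambda D_f(x_1,y_1)+\mu D_f(x_2,y_2)\\
\Leftrightarrow\quad&D_J(x,y)\ge0&&\text{by (1)}\\
\Leftrightarrow\quad&L^TH(Lx)L\preceq P(x)&&\text{by Fact 2.1}\\
\Leftrightarrow\quad&LP(x)^{-1}L^T\preceq H(Lx)^{-1}&&\text{by Fact 2.2}\\
\Leftrightarrow\quad&\lambda H(x_1)^{-1}+\mu H(x_2)^{-1}\preceq H(\lambda x_1+\mu x_2)^{-1}&&\text{on multiplying out.}
\end{aligned}$$

As $\lambda$ ranges over $(0,1)$, the first line is the definition of joint convexity of $D_f$, and the last is the definition of concavity of $H^{-1}$. $\square$

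**Remark 3.2.** (Comparison with earlier proofs)

(i) The proof in [1] takes a Schur complement in the Hessian of $D_f$, differentiates $H^{-1}$, and recognizes the outcome as a tangent inequality for $H^{-1}$. To reach $f\in C^2$, which it does for $N=1$, it needs a second argument, based on Aleksandrov's theorem, Fubini's theorem and two almost-everywhere criteria for convexity. Here neither $D_f$ nor $H$ is differentiated, so one argument covers all three versions of the theorem.

(ii) The third line of our chain is the convexity inequality for $(z,u)\mapsto\langle H(z)u,u\rangle$. The proof in [10] also passes through this inequality, by four separate implications. The two that link it to $D_f$ use an integral representation and a rescaling limit that relies on continuity of $H$. Identity (1) makes these a single instance of Fact 2.1. The two that link it to $H^{-1}$ use the joint convexity of $(A,u)\mapsto\langle A^{-1}u,u\rangle$, the order reversal of matrix inversion, and specially chosen test vectors. Fact 2.2 replaces all three. This last link is also proved in [12, Claim 3] and, by an eigenvalue argument, by Hansen and Zhang [7, Theorem 2.1].

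### THE CASE WHEN $N=1$

**Remark 3.3.** On an interval, a determinant can take the place of Fact 2.2; the computation is a known one (see [2,3]). Let $a$, $b$, $c$ be the values of $f''$ at $x_1$, $x_2$, $Lx$. Then

$$J''(x)=\begin{pmatrix}\lambda a-\lambda^2c&-\lambda\mu c\\-\lambda\mu c&\mu b-\mu^2c\end{pmatrix},\qquad
\det J''(x)=\lambda\mu\,abc\,\Big(\frac1c-\frac\lambda a-\frac\mu b\Big).$$

The quadratic form of $J''(x)$ takes the value $\lambda\mu^2a+\lambda^2\mu b>0$ at $(\mu,-\lambda)$, so one eigenvalue is positive. Thus $J''(x)\succeq0$ exactly when the determinant is nonnegative, and this is the concavity inequality for $1/f''$.

**Example 3.4.** For the energy $f(t)=\frac12t^2$ on $\mathbb R$ and the entropy $f(t)=t\ln t-t$ on $(0,+\infty)$, the function $1/f''$ is affine. Both Bregman distances are therefore jointly convex. These are the limiting cases of [1, Remark 3.6]; in our proof, they appear as cases in which $\det J''$ vanishes identically.

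## 4. DIFFERENTIAL CRITERIA FOR JOINT AND SEPARATE CONVEXITY

When $f$ has more derivatives, concavity of $H^{-1}$ can be restated in the usual ways. This yields the remaining assertions of [1, Theorem 3.3, Theorem 6.1 and Corollary 6.2]. We use the standard tests [11, Section 42]: on an open convex set, a differentiable $g$ is convex if and only if $D_g\ge0$, and a twice differentiable $g$ is convex if and only if $g''\succeq0$. In this section,

$$\boxed{f\in C^3(U)\quad\text{and}\quad G:=H^{-1}.}$$

We write $H'(y)[d]$ and $G'(y)[d]$ for derivatives at $y$ in the direction $d$.

**Corollary 4.1.** Each of the following holds if and only if $D_f$ is jointly convex.

(i) $x\mapsto\operatorname{trace}(QG(x))$ is concave, for every $Q\succeq0$.

(ii) $G(x)\preceq G(y)+G'(y)[x-y]$, for all $x,y\in U$.

(iii) $H(y)H(x)^{-1}H(y)\preceq H(y)+H'(y)[y-x]$, for all $x,y\in U$.

*Proof.* By Theorem 3.1, $D_f$ is jointly convex if and only if $g_v:=\langle G(\cdot)v,v\rangle$ is concave for every $v\in\mathbb R^N$.

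"(i)": We have $g_v=\operatorname{trace}(vv^TG(\cdot))$, and every $Q\succeq0$ is a sum of matrices $vv^T$.

"(ii)": This says that $D_{-g_v}\ge0$ for every $v$.

"(iii)": Differentiating $HG=\mathrm{Id}$ gives $H(y)\,G'(y)[d]\,H(y)=-H'(y)[d]$. So (iii) is (ii) multiplied on the left and on the right by the invertible symmetric matrix $H(y)$. $\square$

**Corollary 4.2.** Let $N=1$ and $h:=f''$. Then $D_f$ is jointly convex if and only if

$$h(y)+h'(y)(y-x)\ge h(y)^2/h(x),\quad\text{for all }x,y\in U.$$

If $h''$ exists, then this is also equivalent to $hh''\ge2(h')^2$ on $U$.

*Proof.* The displayed inequality is Corollary 4.1(iii). The last claim follows from Theorem 3.1, since $(1/h)''=\big(2(h')^2-hh''\big)/h^3$. $\square$

The companion criterion for separate convexity is a direct computation. We give it as in [1], for completeness.

**Proposition 4.3.** The function $D_f(x,\cdot)$ is convex for every $x\in U$ if and only if $H(y)+H'(y)[y-x]\succeq0$ for all $x,y\in U$.

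*Proof.* The gradient of $D_f(x,\cdot)$ at $y$ is $H(y)(y-x)$. By the symmetry of $f'''$, its Hessian there is $H(y)+H'(y)[y-x]$. $\square$
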